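# Tight Decoder-Independent Generalization Bounds for Softmax VQ-VAEs: The Role of Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for vector-quantized variational autoencoders (VQ-VAEs) can be made independent of the decoder. We determine how small such bounds can be when codewords are selected by a softmax with inverse temperature $\beta$. The answer is given by the maximum diversity $D$ of the convex latent space, which is the reciprocal of its minimal Gaussian energy. We show that $\log D$ is exactly the supremum of the maximal leakage over all codebooks. For a fixed encoder, an arbitrary decoder, and a learned codebook of unrestricted size, we prove that the worst-case generalization gap from $n$ samples is $\min\{1,\sqrt{D/n}\}$. This holds up to constants in each fixed latent dimension $d$, where $D\asymp\beta^{d/2}$, and up to logarithmic factors uniformly in $d$. The lower bound disproves the metric-entropy bound of Futami and Fujisawa, and the upper bound, which also covers learned encoders, replaces it.

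## 1 Introduction

A VQ-VAE [2] encodes an input, replaces the result by a codeword, and reconstructs the input from this discrete latent variable (LV). Stochastic variants draw the codeword from a softmax over squared distances [3]. Decoders are often very large, so it is useful to know when the LVs alone prevent overfitting.

Sefidgaran et al. [4] obtained decoder-independent guarantees for classification. Futami and Fujisawa [1] developed this approach for the reconstruction loss of VQ-VAEs. Their Theorem 4 is a uniform bound for the softmax posterior in terms of the metric entropy of the encoder. It does not involve the codebook size $K$, and the temperature enters only through a discretization error.

Such a bound is plausible, because a softmax cannot distinguish nearby codewords, however many there are. On the other hand, a learned codebook has $Kd$ free parameters, and the decoder can attach any output to each codeword. This leads to our question: **at a given temperature, what is the best bound that holds for every codebook and every decoder?**

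We first measure how much information the LVs can carry. The supremum of their maximal leakage over all codebooks is exactly $\log D$, where $D$ is the maximum diversity of the latent space (Theorem 1). We then construct data on which training the decoder alone produces a gap of order $\min\{1,\sqrt{M/n}\}$, where $M=\min\{K,D\}$ (Theorem 2). Consequently, Theorem 4 of [1] does not hold as stated.

A leakage bound for each codebook does not control the overfitting caused by *choosing* the codebook. Our main result is that this choice costs almost nothing more, even when $K$ is unrestricted (Theorem 3).

Finally, we evaluate $D$. In fixed dimension, the optimal bound is $\Theta(\min\{1,\beta^{d/4}/\sqrt n\})$. For high-dimensional balls, we obtain the exact exponent of the sample size that a decoder-independent guarantee requires (Corollaries 1 and 2).

## 2 Background

This section introduces the model and the generalization error, and then recalls the existing bound.

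**Notations:** The norm $\|\cdot\|$ is Euclidean, and logarithms are natural. The letter $C$ denotes an absolute constant that may change between occurrences. Suprema of empirical processes are assumed measurable.

### 2.1 VQ-VAE with a softmax posterior

Let $\mathcal X$ be a Euclidean data space of any dimension, and let $\mathcal Z\subset\mathbb R^d$ be the latent space. A model $w=(f,\mathbf e,g)$ consists of an encoder $f:\mathcal X\to\mathcal Z$ from a class $\mathcal F$, a codebook $\mathbf e=(e_k)$ of at most $K$ points of $\mathcal Z$, and an arbitrary decoder $g:\mathcal Z\to\mathcal X$. The value $K=\infty$ allows every finite codebook. Given $z=f(x)$, index $k$ is selected with probability
$$q_k(z)=\frac{\exp(-\beta\|z-e_k\|^2)}{\sum_j\exp(-\beta\|z-e_j\|^2)}.$$

**Assumption 1.** The diameter of $\mathcal X$ is less than $\sqrt\Delta$. The set $\mathcal Z$ is compact and convex, with nonempty interior and diameter $\Delta_z$.

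Our upper bounds apply to any other bounded latent space through its closed convex hull.

### 2.2 Generalization error and its worst case

The reconstruction loss is $l_0(w,x)=\sum_kq_k(f(x))\|x-g(e_k)\|^2$. A possibly randomized algorithm maps i.i.d. samples $S_1,\dots,S_n\sim\mathcal D$ to a model $W$. With an independent $X\sim\mathcal D$, its generalization error is
$$\mathrm{gen}(n,\mathcal D)=\Big|\mathbb E\Big[l_0(W,X)-\frac1n\sum_{i=1}^nl_0(W,S_i)\Big]\Big|.$$

For given $\mathcal Z,\beta,K,\Delta$, let $G(n)\le\Delta$ be the supremum of this error over data spaces, distributions, and algorithms when $\mathcal F$ consists of one fixed encoder. Thus $G(n)$ is the best possible uniform bound for learning the codebook and decoder.

### 2.3 The existing metric-entropy bound

Let $\mathcal N(\delta,\mathcal F,n)$ be the largest $\delta$-covering number of $\mathcal F$ under $\max_i\|f(x_i)-f'(x_i)\|_\infty$, over all choices of $n$ inputs. Theorem 4 of [1] states that, for all $\delta\in(0,1]$,
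$$\mathrm{gen}(n,\mathcal D)\le4\Delta\sqrt{2\beta n\delta\Delta_z}+3\Delta\sqrt{\frac{2\log\mathcal N(\delta,\mathcal F,2n)}n}+\frac\Delta{\sqrt n}.\tag{1}$$
A fixed encoder has covering number one. Letting $\delta\to0$ in Eq. (1) would therefore give $G(n)\le\Delta/\sqrt n$ at every temperature.

## 3 Information in softmax LVs and the resulting lower bound

We identify the quantity missing from Eq. (1) in Section 3.1 and prove its necessity in Section 3.2. The proofs are in Appendix C.

### 3.1 Maximum diversity and maximal leakage

The **maximum diversity** [5, 6] of $\mathcal Z$ for the Gaussian kernel is
$$D=\Big(\min_\mu\iint\exp(-\beta\|z-z'\|^2)\,d\mu(z)\,d\mu(z')\Big)^{-1},$$
where $\mu$ ranges over probability measures on $\mathcal Z$. We call the double integral the *energy* of $\mu$. Throughout,
$$M=\min\{K,D\}.$$

The Shtarkov sum of a codebook is $\mathrm{Sh}(\mathbf e)=\sum_k\max_{z\in\mathcal Z}q_k(z)$. Its logarithm is the maximal leakage of the channel from $z$ to the selected index [7].

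**Theorem 1.** *Under Assumption 1, for every finite $K$,*
$$\frac{KD}{K+D-1}\le\sup_{\mathbf e\in\mathcal Z^K}\mathrm{Sh}(\mathbf e)\le\min\{K,D\}.$$
*In particular, the supremum over all finite codebooks equals $D$. The upper bound remains valid when arbitrary biases are added to the logits.*

**Remark 1.** The prior $\pi_k\propto\max_zq_k(z)$ satisfies $\mathrm{KL}(q(z)\|\pi)\le\log D$ for every $z$. With this prior, the per-sample empirical KL term of [1] is bounded independently of $K$.

### 3.2 Lower bound and its consequence

**Theorem 2.** *Fix $\mathcal Z$ as in Assumption 1, and any $\beta,K,n,\Delta$.*

*(a) There are a data space $\mathcal X\subset\mathbb R^{d+1}$ satisfying Assumption 1, a distribution, a fixed linear encoder, and a fixed codebook such that minimizing the training loss over decoders gives*
$$\mathrm{gen}(n,\mathcal D)\ge\frac\Delta{20}\min\Big\{1,\sqrt{\frac Mn}\Big\}.$$
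*The same holds when the codebook and decoder are optimized jointly.*

*(b) Suppose that $K\ge2$ and $\beta\Delta_z^2\ge1$. For every integer $m\ge1$, there is a problem with $|\mathcal F|=2^m$ and an algorithm for which $\mathrm{gen}(n,\mathcal D)\ge\frac\Delta{20}\min\{1,\sqrt{m/n}\}$.*

**Comparison with Eq. (1):** Part (a) contradicts Eq. (1) whenever $\min\{K,D,n\}>400$. This already occurs for $\mathcal Z=[0,1]$ and large $\beta$. The proof in [1, Appendix E.3] bounds the entropy of the *shuffled* encoder outputs by the logarithm of the covering number. That step fails because a single encoder can produce many different shuffled vectors. We make no claim against the other theorems of [1].

## 4 Matching upper bound for learned codebooks

We now show that Theorem 2 accounts for essentially all overfitting. The proofs are in Appendix D.

### 4.1 Generalization bound based on maximum diversity

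**Theorem 3.** *Under Assumption 1, for every algorithm and every $\delta>0$,*
$$\mathrm{gen}(n,\mathcal D)\le C\Delta\left(\Gamma\sqrt{\frac Mn}+\sqrt{\frac{\log\mathcal N(\delta,\mathcal F,n)}n}+\beta\Delta_z\sqrt d\,\delta\right),$$
*where*
$$\Gamma=\min\left\{\Big(d\log\frac{2dD}M\Big)^{3/2},\ \log^6(2nD)\right\}.$$

**Explanation of Theorem 3:** The bound depends on neither the decoder nor the data dimension, and it stops depending on $K$ once $K\ge D$. By Theorem 2, the first term is necessary up to the factor $\Gamma$, and the second is necessary in the worst case over encoder classes.

The difficulty is that the softmax normalizer is learned, so every codeword affects the probability of every other. Its logarithm, however, is convex. We first approximate this convex function coarsely. Relative to the approximation, all possible codewords fall into $O(M)$ cells of similar behavior. Theorem 1 then bounds the total weight distributed among these cells.

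### 4.2 Optimal rates and critical sample sizes

**Corollary 1.** *If $K\ge D$, then*
$$\frac\Delta{20}\min\Big\{1,\sqrt{\frac Dn}\Big\}\le G(n)\le C(d\log2d)^{3/2}\Delta\min\Big\{1,\sqrt{\frac Dn}\Big\}.$$
*For fixed $\mathcal Z$, we have $D\sim\mathrm{vol}(\mathcal Z)(\beta/\pi)^{d/2}$ as $\beta\to\infty$. Hence $G(n)=\Theta(\Delta\min\{1,\beta^{d/4}/\sqrt n\})$, uniformly over $\beta\ge1$, $n\ge1$, and $K\ge D$.*

**Corollary 2.** *Consider any sequence of latent spaces and temperatures, in any dimensions, with $K\ge D\to\infty$. Then $G(n)\ge\Delta/20$ if $n\le D$, and $G(n)/\Delta\to0$ if $n\ge D\log^{13}D$.*

*If $\mathcal Z$ is a ball of radius $r$, with $2\beta r^2=bd$ for fixed $b>0$ and $d\to\infty$, this transition occurs at $n=\exp((\alpha(b)+o(1))d)$, where*
$$\alpha(b)=\min_{0\le t<1}\Big\{b(1-t)-\tfrac12\log(1-t^2)\Big\}.$$

In the latter regime, a guarantee valid for all codebooks and decoders needs exponentially many samples in $d$, even when the encoder is not trained.

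## 5 Conclusion and limitations

Decoder-independent generalization with an unrestricted codebook is possible at every positive temperature. Its cost is determined by the maximum diversity of the latent space, which also determines exactly how much the LVs can leak.

**Limitation:** We have not shown that $\Gamma$ can be replaced by an absolute constant when $d$ grows or when $K\ll D$. Our lower bounds are worst-case statements, and particular datasets may behave much better. As in [1], we consider one index per input and the same posterior during training and testing.

## A Notation used in the proofs

Fix $z_0\in\mathcal Z$ and rescale the latent space to $\Omega=\sqrt{2\beta}(\mathcal Z-z_0)$. Then $0\in\Omega$, and the kernel defining $D$ becomes $\exp(-\|z-z'\|^2/2)$. Let $R$ be the diameter of $\Omega$. In these coordinates,
$$q_k(z)=\exp(\langle z,e_k\rangle+b_k-\Lambda(z)),\qquad\Lambda(z)=\log\sum_k\exp(\langle z,e_k\rangle+b_k).$$
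We allow arbitrary biases $b_k$ and shift them so that $\Lambda(0)=0$.

Let $\mathcal C$ consist of the functions $\varphi$ on $\Omega$ that vanish at $0$ and are suprema of affine functions with slopes in $\Omega$. They are convex, $R$-Lipschitz, and bounded in absolute value by $R^2$. For $e\in\Omega$, define
$$\varphi^*(e)=\max_{z\in\Omega}\{\langle z,e\rangle-\varphi(z)\}\in[0,2R^2],\qquad\ell_e^\varphi=\langle\cdot,e\rangle-\varphi^*(e).$$
Since $\varphi=\sup_e\ell^\varphi_e$, we have $\|\varphi-\psi\|_\infty=\|\varphi^*-\psi^*\|_\infty$ for $\varphi,\psi\in\mathcal C$.

The gradients of $\Lambda$ are convex combinations of codewords, so $\Lambda\in\mathcal C$. Put $p_k=\max_\Omega q_k$, $L_k=\ell^\Lambda_{e_k}$, and $B_k=\Lambda-L_k\ge0$. Then
$$q_k=p_k\exp(-B_k).\tag{2}$$

Let $\mathcal H$ be the class of functions $\sum_ka_kq_k$ with $|a_k|\le1$, over all biases and all codebooks of size at most $K$. We write $H(\varepsilon,Q)$ for the logarithm of its $\varepsilon$-covering number in $L^2(Q)$. The centers need not lie in $\mathcal H$.

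## B Additional discussion and related work

### B.1 Comparison with existing bounds

Bounds for empirical quantizer design [8, 9] grow with $K$. The attention bounds of Edelman et al. [10] depend only weakly on the number of keys, but those keys are computed from the input and are not freely learned parameters.

In entropic optimal transport, smoothness of log-sum-exp potentials gives $n^{-1/2}$ rates [11]. Stromme's refinement [12] uses covers at resolution $1/\beta$, which have order $\beta^d$ elements. The complexity in Corollary 1 is $\beta^{d/2}$.

Bronshtein's theorem [13] gives entropy of order $(\beta/\varepsilon)^{d/2}$ for the log-normalizers in fixed dimension. This has the correct power of $\beta$, but chaining it gives only $n^{-2/d}$ for $d>4$. Its dimension-dependent constant also does not identify the exponent in Corollary 2.

Lucibello and Mézard [14] found the exponent $\alpha(b)$ as the retrieval threshold for random spherical patterns. Our lower bound uses a similar comparison between one codeword and all the others. Our upper bound must instead handle every data-dependent codebook and decoder.

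### B.2 Origins of the techniques

If each $q_k$ is evaluated at $e_k$, the upper bound in Theorem 1 follows from the maximum diversity theorem [5, Theorem 6.1]. To allow arbitrary maximizers, we use Minty's change of variables [15], which was applied to entropic transport in [16].

Lemma 2 is in the spirit of covers by Macbeath regions [17], and its log-concave exponential family is modeled on the entropic barrier [18]. Lemma 3 is a form of Bronshtein's bound with explicit dependence on the domain. Lemmas 4 and 5 build on Maurey's empirical method [19], sensitivity sampling [20], and multilevel Monte Carlo [21]. The random-sign argument in Theorem 2 is standard.

## C Proofs for Section 3

### C.1 Proof of Theorem 1

We use the coordinates of Appendix A. Let $z_k$ maximize $q_k$, and put $m_k=(z_k+e_k)/2\in\Omega$. The biases and normalizers cancel in the ratio
$$\frac{q_j(z_k)\,q_k(z_j)}{p_jp_k}=\exp(-\langle z_k-z_j,e_k-e_j\rangle)\ge\exp(-\|m_k-m_j\|^2),$$
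where we used $\langle u,v\rangle\le\|(u+v)/2\|^2$. Taking square roots and multiplying by $p_jp_k$ gives
$$p_jp_k\exp(-\|m_k-m_j\|^2/2)\le\sqrt{p_kq_j(z_k)\,p_jq_k(z_j)}\le\frac{p_kq_j(z_k)+p_jq_k(z_j)}2.$$

Let $s=\sum_kp_k$ and sum over $j$ and $k$. The right side sums to $s$. The left side sums to $s^2$ times the energy of $\sum_k(p_k/s)\delta_{m_k}$, which is at least $s^2/D$. Thus $s\le D$, and $s\le K$ is immediate.

For the lower bound, draw $K$ codewords independently from a measure of minimal energy. Jensen's inequality gives $\mathbb E\,q_k(e_k)\ge(1+(K-1)/D)^{-1}$. Summing over $k$ proves the claim. ∎

### C.2 Proof of Theorem 2

Here we use the original coordinates.

**The codebook.** Draw $P=\lceil D/4\rceil$ points independently from a measure of minimal energy. For each point, the expected sum of its kernel values with the others is $(P-1)/D<1/4$. By Markov's inequality, in some realization at least $P/2\ge D/8$ points have sum at most $1/2$. These points are distinct. Keep $m=\lceil M/8\rceil\le K$ of them as the codebook. Then $q_k(e_k)\ge2/3$ for every $k$.

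**The data.** Let $a^2=\Delta/5$ and $\mathcal X=t\mathcal Z\times\{-a,a\}$. Assumption 1 holds for small $t>0$. A data point is $(tz,a\sigma)$, where $z$ is a uniform codeword and $\sigma$ is an independent uniform sign. The encoder returns $z$. For every codebook and decoder, the last coordinate of the output is $\pm a$ and is independent of the test sign. The test loss is therefore at least $2a^2$.

**The training loss.** Let $T_k=\sum_{i:z_i=e_k}\sigma_i$, and let $s_k$ be its sign, with ties resolved as $+1$. The decoder $g(e_k)=(te_k,as_k)$ has training loss at most
$$t^2\Delta_z^2+2a^2-\frac{2a^2}n\sum_{i,k}\sigma_iq_k(z_i)s_k.$$
Given all the $z_i$, the terms with $z_i\ne e_k$ have mean zero. The double sum thus has expectation $\sum_kq_k(e_k)\,\mathbb E|T_k|$.

With $u=n/m$, we have $\mathbb ET_k^2=u$ and $\mathbb ET_k^4\le u+3u^2$. Hölder's inequality gives
$$\mathbb E|T_k|\ge\frac{(\mathbb ET_k^2)^{3/2}}{(\mathbb ET_k^4)^{1/2}}\ge\frac u{\sqrt{1+3u}}.\tag{3}$$
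Both minimizers in the statement have training loss no larger than this decoder's. Since $u\le8n/M$, their gap is at least
$$\frac{4\Delta}{15\sqrt{1+3u}}-t^2\Delta_z^2\ge\frac{4\Delta}{75}\min\Big\{1,\sqrt{\frac Mn}\Big\}-t^2\Delta_z^2.$$
As $4/75>1/20$, a sufficiently small $t$ proves (a).

**Learned encoders.** For (b), let $(tk,a\sigma)$ be uniform on $\{t,\dots,mt\}\times\{-a,a\}$. Take two codewords $e_\pm$ at distance $\Delta_z$, and set $g(e_\pm)=(t,\pm a)$. For $s\in\{\pm1\}^m$, let the encoder $f_s$ send $(tk,a\sigma)$ to $e_{s_k}$. The algorithm takes $s_k$ to be the majority sign among samples with first coordinate $tk$.

The mean last coordinate of the output is then $as_k\tanh(\beta\Delta_z^2/2)$. By Eq. (3), the gap is at least
$$\tfrac25\Delta\tanh(1/2)\,(1+3n/m)^{-1/2}-t^2m^2,$$
which proves (b) for small $t$. ∎

## D Proofs for Section 4

Sections D.1–D.4 use the coordinates of Appendix A.

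### D.1 Geometry controlled by maximum diversity

Let $N(\rho)$ be the least number of sets of diameter at most $\rho$ that cover $\Omega$.

**Lemma 1.**

*(a) We have $R\le\rho N(\rho)$, and $N(\lambda\rho)\le\max\{1,8N(\rho)/\lambda\}$ for $\lambda\ge1$.*

*(b) We have $N(6\sqrt d)\le2D$ and $R\le6D$.*

*(c) With $m=\lceil\log_2(4D)\rceil$, all of $\Omega$ lies within distance $\sqrt{2m^3}$ of a subspace of dimension at most $m$.*

*Proof.* (a) Covering a segment of length $l$ requires at least $l/\rho$ sets, which gives the first claim. The second is immediate for $\lambda\le8$. For $\lambda>8$, take a maximal set of $P$ points with pairwise distances greater than $\lambda\rho/2$. Then $N(\lambda\rho)\le P$. If $P\ge2$, convexity lets us attach to each point a segment in $\Omega$ of length $\lambda\rho/8$. These segments are more than $\rho$ apart, so $N(\rho)\ge P\lambda/8$.

(b) Take a maximal set of $P$ points with pairwise distances greater than $3\sqrt d$, so that $N(6\sqrt d)\le P$. By volume comparison, at most $(2j+3)^d$ of them lie within $3(j+1)\sqrt d$ of a given one. Each row of their kernel matrix therefore sums to at most
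$$1+\sum_{j\ge1}(2j+3)^d\exp(-9j^2d/2)\le2.$$
The uniform measure has energy at most $2/P$, so $P\le2D$. Points spaced by $3$ along a diameter also have row sums at most $2$. This gives $R/3\le2D$.

(c) For $j=1,\dots,m$, choose $x_j\in\Omega$ farthest from $V_{j-1}=\mathrm{span}(x_1,\dots,x_{j-1})$. These distances are nonincreasing. If $t$ is the last one, then $\Omega$ lies within $t$ of $V_{m-1}$.

The $2^m$ points $\frac1m\sum_{j\in A}x_j$, for $A\subset\{1,\dots,m\}$, lie in $\Omega$. Considering the largest index at which two subsets differ shows that these points are at least $t/m$ apart. Hence
$$4\cdot2^{-m}\le1/D\le2^{-m}+\exp\big(-t^2/(2m^2)\big),$$
which gives $t^2\le2m^3$. ∎

### D.2 Discretization of the normalizer

For $T>0$, write $N_T=N(\sqrt T/(600d))$.

**Lemma 2.** *Let $\varphi\in\mathcal C$ and write $\ell_e=\ell_e^\varphi$. There is a partition of $\Omega$ into at most $N_T$ cells such that any $e,e'$ in the same cell satisfy*
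$$|\ell_e-\ell_{e'}|\le\frac{T+\varphi-\ell_e}{24}\quad\text{on }\Omega.$$

*Proof.* The function $U_e=(\varphi-\ell_e)/T$ is convex with minimum zero. Let $\pi_e$ be the density on $\Omega$ proportional to $\exp(-U_e)$, and let $\bar z_e\in\Omega$ be its mean. Partition $\Omega$ into $N_T$ sets of diameter at most $\sqrt T/(600d)$. Define the cell of $e$ according to which set contains $(e+\bar z_e)/2$.

Fix $e,e'$ in one cell and put $\eta=1/(96(d+1))$. The function
$$v=\log(\pi_e/\pi_{e'})=U_{e'}-U_e+c,$$
where $c$ is a constant, is affine with gradient $(e-e')/T$. The inner-product inequality of Appendix C.1 gives
$$\mathbb E_{\pi_e}[v(1-\exp(-v))]=\mathbb E_{\pi_e}v-\mathbb E_{\pi_{e'}}v=\frac{\langle e-e',\bar z_e-\bar z_{e'}\rangle}T\le\frac1{(600d)^2}\le\frac{\eta^2}8.$$
The integrand on the left is nonnegative, and it is at least $\eta^2/2$ when $|v|>\eta$. Therefore $\pi_e(|v|>\eta)\le1/4$.

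To obtain a pointwise bound, fix $z\in\Omega$. Put $u=U_e(z)$ and $\lambda=1/(d+1+u)$. Let $Y\sim\pi_e$ and $Y'=(1-\lambda)Y+\lambda z$. Convexity and nonnegativity give $U_e(Y')\le U_e(Y)+\lambda u$. The density of $Y'$ relative to $\pi_e$ is thus at most
$$(1-\lambda)^{-d}\exp(\lambda u)\le\exp\Big(\frac d{d+u}+\frac u{d+u}\Big)<3.$$
So, with positive probability, both $|v(Y)|$ and $|v(Y')|$ are at most $\eta$. Since $\lambda v(z)=v(Y')-(1-\lambda)v(Y)$, we conclude that
$$|v|\le2\eta(d+1+U_e)\quad\text{on }\Omega.$$

By symmetry, the same holds with $U_{e'}$ in place of $U_e$. At a zero of $U_e$ we have $c\le v$, and at a zero of $U_{e'}$ we have $c\ge v$. Hence $|c|\le2\eta(d+1)$, and
$$|U_{e'}-U_e|\le4\eta(d+1)(1+U_e)=(1+U_e)/24.$$
Multiplying by $T$ completes the proof. ∎

**Lemma 3.** *The class $\mathcal C$ contains a $T$-net in the supremum norm of cardinality at most $\exp(CN_T)$.*

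*Proof.* Fix $\varphi\in\mathcal C$ and its partition from Lemma 2. For $\psi\in\mathcal C$ with $\|\psi-\varphi\|_\infty\le T$, let
$$\omega(e)=\psi^*(e)-\varphi^*(e)=\max_z\{\ell_e(z)-\psi(z)\}\in[-T,T].$$
At a maximizer, $\varphi-\ell_e\le2T$. Evaluating $\ell_{e'}-\psi$ there gives $\omega(e')\ge\omega(e)-T/8$ for $e'$ in the same cell. Thus $\omega$ varies by at most $T/8$ on each cell.

Divide $[-T,T]$ into eight equal intervals. At one fixed point of each cell, record which interval contains $\omega$. Two functions with the same record have conjugates within $T/4+2(T/8)=T/2$, so they are themselves within $T/2$. Hence, for every $T$, a ball of radius $T$ in $\mathcal C$ is covered by $8^{N_T}$ balls of radius $T/2$ centered in $\mathcal C$.

Let $I\ge0$ be the least integer with $2^IT\ge R^2$, and iterate from the ball of radius $2^IT$ about zero. Lemma 1(a) gives $R^2/T\le N_T^2$, so $I\le2N_T$. It also gives
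$$\sum_{j=1}^IN_{2^jT}\le I+8N_T\sum_{j\ge1}2^{-j/2}\le CN_T.$$
The resulting net has the stated size. ∎

### D.3 An entropy bound without logarithms of the sample size

For real $u,v$, let $[u/v]$ be the quotient clipped to $[-1,1]$, with value zero when $v=0$. For $|h|\le1$,
$$|[u/v]-h|^2\le16\big(|u-h|^2+|v-1|^2\big).\tag{4}$$
Indeed, if $|v-1|\le1/2$, the error is at most $2(|u-h|+|v-1|)$. Otherwise it is at most $2\le4|v-1|$.

**Lemma 4.** *Let $\kappa=C_0d\log(2dD/M)\ge1$, where $C_0$ is a sufficiently large absolute constant. For every probability measure $Q$ on $\Omega$ and $0<\varepsilon\le1$,*
$$H(\varepsilon,Q)\le CM\min\Big\{\frac\kappa{\varepsilon^2},\frac{\exp(\kappa/2)}\varepsilon\Big\}.$$

*Proof.* Set $\sqrt T=3600d^{3/2}D/M$. Lemma 1(a) and (b) give $N_T\le16M$, so Lemma 3 provides a $T$-net of size $\exp(CM)$. It suffices to fix an element $\varphi$ of this net and cover the functions $h=\sum_ka_kq_k$ whose normalizer satisfies $\|\Lambda-\varphi\|_\infty\le T$.

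**Step 1: A dictionary depending only on $\varphi$.** For each cell $c$ of Lemma 2, choose a representative and denote its affine function by $\ell_c$. Put $W_c=T+\varphi-\ell_c\ge T$. Give the $(d+1)$-dimensional space of affine functions the norm $\|u\|_c=\max_\Omega(|u|/W_c)$.

Suppose that $e_k\in c$. Since $|L_k-\ell_{e_k}^\varphi|\le T$ and $T\ge1$, Lemma 2 gives
$$\|L_k-\ell_c\|_c\le2,\qquad W_c\le\tfrac{25}{24}(3T+B_k)\le4T(1+B_k).\tag{5}$$

Let $\tau=1/(4(d+1)^2)$. For each cell, take a $\tau/(16T)$-net of the $\|\cdot\|_c$-ball of radius $2$ about $\ell_c$. Call its elements *anchors*, treating anchors of different cells as distinct. By volume comparison, the total number of anchors is at most
$$16M(1+64T/\tau)^{d+1}\le M\exp(\kappa).$$

By Auerbach's lemma, each norm $\|\cdot\|_c$ has a basis of unit vectors whose coordinate functionals have norm one. Divide this basis by $16T$ to obtain $v_0,\dots,v_d$. For an anchor $L$ of the cell and a word $(j_1,\dots,j_r)\in\{0,\dots,d\}^r$ with $r\ge0$, define
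$$F_\nu=\frac{\exp(L)\,v_{j_1}\cdots v_{j_r}}{r!},\qquad\nu=(L,j_1,\dots,j_r),\qquad|\nu|=r.$$

**Step 2: Expansion of $h$.** Assign each $k$ to an anchor $L$ of its cell within $\tau/(16T)$ of $L_k$. Then $L_k-L=\sum_jt_{kj}v_j$ with $|t_{kj}|\le\tau$. By Eq. (5), both $|v_j|$ and $|L_k-L|$ are at most $(1+B_k)/4$. Using $x^r/r!\le\exp(x)$ and Eq. (2), every $\nu$ with this anchor satisfies
$$\big(F_\nu\exp(-\Lambda)\big)^2\le\exp(1-B_k)\le3q_k/p_k.$$

Expand each $\exp(L_k-L)$ in its power series. This gives an absolutely convergent representation
$$h=\exp(-\Lambda)\sum_\nu c_\nu F_\nu,\qquad|c_\nu|\le\tau^{|\nu|}\sum_{k\text{ assigned to the anchor of }\nu}p_k.$$
There are $(d+1)^r$ words of length $r$. Moreover, $\sum_kq_k=1$, and $\sum_kp_k\le M$ by Theorem 1. With $A=2(d+1)$, summing geometric series gives
$$\sum_\nu|c_\nu|\big(F_\nu\exp(-\Lambda)\big)^2\le4,\qquad\sum_\nu A^{|\nu|}|c_\nu|\le2M.\tag{6}$$
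Taking all $a_k=1$ gives an expansion of the constant function $1$, with coefficients $c'_\nu$ that also satisfy Eq. (6).

**Step 3: Random rounding.** Put $\eta=\varepsilon^2/512$. Independently round each $c_\nu/\eta$ to an adjacent integer $n_\nu$, without bias. Then $\mathbb E|\eta n_\nu|=|c_\nu|$ and $\mathrm{Var}(\eta n_\nu)\le\eta|c_\nu|$. In particular, only finitely many $n_\nu$ are nonzero almost surely. Define $n'_\nu$ from $c'_\nu$ in the same way, and let
$$\hat h=\Big[\sum_\nu n_\nu F_\nu\Big/\sum_\nu n'_\nu F_\nu\Big].$$
This function is determined by $\varphi$ and the two integer sequences.

Multiplying numerator and denominator by $\eta\exp(-\Lambda)$ leaves $\hat h$ unchanged. Eqs. (4) and (6) therefore give
$$\mathbb E\|\hat h-h\|^2_{L^2(Q)}\le128\eta=\varepsilon^2/4.$$
Let $s=8M/\eta$. By Markov's inequality, each of the conditions
$$\|\hat h-h\|_{L^2(Q)}\le\varepsilon,\qquad\sum_\nu A^{|\nu|}|n_\nu|\le s,\qquad\sum_\nu A^{|\nu|}|n'_\nu|\le s$$
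fails with probability at most $1/4$. Some realization satisfies all three.

**Step 4: Counting.** For any $t>0$, the number of integer sequences with $\sum_\nu A^{|\nu|}|n_\nu|\le s$ is at most $\exp(ts)\prod_\nu\sum_{i\in\mathbb Z}\exp(-tA^{|\nu|}|i|)$. Its logarithm is at most
$$ts+\sum_\nu\frac2{\exp(tA^{|\nu|})-1}\le ts+\frac{4M\exp(\kappa)}{\exp(t)-1},$$
where we used $\exp(tA^r)-1\ge A^r(\exp(t)-1)$.

The choice $t=\log(1+\exp\kappa)$ bounds this by $CM\kappa/\varepsilon^2$. The choice $t=\sqrt{M\exp(\kappa)/s}$ bounds it by $CM\exp(\kappa/2)/\varepsilon$. Accounting for both sequences and for the choice of $\varphi$ changes only the constant. ∎

### D.4 An entropy bound without the dimension

**Lemma 5.** *If $Q$ is supported on at most $n$ points of $\Omega$ and $n^{-1/2}\le\varepsilon\le1$, then*
$$H(\varepsilon,Q)\le CM\varepsilon^{-2}\log^9(2nD).$$

*Proof.* Let $I$ be the least integer with $2^{-I}\le\varepsilon/36$, so that $I\le C\log(2n)$. All functions below are restricted to the support of $Q$.

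**Covering the logits.** We use the Euclidean case of [22, Theorem 4]. On $n$ points of norm at most $t$, the linear functions with coefficient norm at most $t$ have a supremum-norm $\gamma$-cover whose size has binary logarithm at most
$$36t^4\gamma^{-2}\log_2\big(2\lceil4t^2/\gamma+2\rceil n+1\big).$$

Every $L_k$ belongs to $\mathcal L=\{\langle\cdot,e\rangle-b:e\in\Omega,\ 0\le b\le2R^2\}$. Split the inner product along the subspace of Lemma 1(c) and its orthogonal complement. The first part, together with $b$, has at most $m+1$ parameters and a $\gamma$-cover of size $(C(1+R^2)/\gamma)^{m+1}$ for $\gamma\le1$. The cited bound applies to the second part with $t^2=2m^3$.

Recall that $R\le6D$ and $m\le C\log(2D)$. For each $0\le j\le I$, we can therefore fix a $2^{-j}$-cover of $\mathcal L$ with log-cardinality at most $C4^j\log^7(2nD)$.

Let $L_{k,j}$ approximate $L_k$ in this cover. Define $E_{k,0}=\exp(L_{k,0})$ and $E_{k,j}=\exp(L_{k,j})-\exp(L_{k,j-1})$ for $j\ge1$. Since $|\exp(x)-1|\le2|x|$ for $|x|\le1$,
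$$|E_{k,j}|\le6\cdot2^{-j}\exp(L_k).$$

**Sampling at each level.** Fix $h=\sum_ka_kq_k$. At level $j$, perform $s_j=\lceil(I+1)M\rceil4^{I-j}$ independent trials. Each returns $\pm E_{k,j}$ with probability $p_k(1\pm a_k)/(2M)$, and returns zero with the remaining probability. This is a valid distribution by Theorem 1. Let $Y$ be the sum of all outcomes, with level $j$ weighted by $M/s_j$.

The mean of $Y\exp(-\Lambda)$ is $\sum_ka_kp_k\exp(L_{k,I}-\Lambda)$, which is within $2^{1-I}$ of $h$. By Eq. (2), its variance is at most
$$\sum_{j=0}^I\frac{36M4^{-j}}{s_j}\sum_kp_k\exp(-2B_k)\le36\cdot4^{-I}.$$
Construct $Y'$ in the same way with all $a_k=1$. Eq. (4) gives
$$\mathbb E\|[Y/Y']-h\|^2_{L^2(Q)}\le1280\cdot4^{-I}\le\varepsilon^2.$$

The possible values of $[Y/Y']$, over all $h$, thus form an $\varepsilon$-cover of $\mathcal H$. Each nonzero trial is specified by a sign and at most two elements of the fixed covers. The log-cardinality is therefore at most
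$$C\sum_{j=0}^Is_j4^j\log^7(2nD)\le CM\varepsilon^{-2}\log^9(2nD).\qquad∎$$

### D.5 Proof of Theorem 3

We return to the original latent coordinates and regard $\mathcal H$ as a class on $\mathcal Z$.

**Removing the decoder.** Translate the data space so that $0\in\mathcal X$. Data points and decoder outputs then have norm at most $\sqrt\Delta$. With $y(x)=(x/\sqrt\Delta,1)$,
$$l_0(w,x)-\|x\|^2=\sum_kq_k(f(x))\big\langle y(x),\big(-2\sqrt\Delta\,g(e_k),\|g(e_k)\|^2\big)\big\rangle.$$
The second vector in each inner product has norm at most $3\Delta$. The term $\|x\|^2$ contributes nothing to the expected gap. Symmetrization with independent uniform signs $\sigma_i$ gives
$$\mathrm{gen}(n,\mathcal D)\le\frac{6\Delta}n\,\mathbb E\sup_{f,\mathbf e}\sum_k\Big\|\sum_i\sigma_iy(S_i)q_k(f(S_i))\Big\|.$$

For an independent standard Gaussian vector $\zeta$, we have $\|v\|=\sqrt{\pi/2}\,\mathbb E|\langle\zeta,v\rangle|$. Put $\xi_i=\langle\zeta,y(S_i)\rangle$, so that $\mathbb E\|\xi\|\le\sqrt{2n}$. Move the Gaussian expectation outside the supremum and absorb the absolute values into signs $a_k$. This yields
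$$\mathrm{gen}(n,\mathcal D)\le\frac{C\Delta}n\,\mathbb E\sup_{f\in\mathcal F,\,h\in\mathcal H}\sum_i\sigma_i\xi_ih(f(S_i)).\tag{7}$$

**Discretizing the encoder.** The derivative of $h$ along a unit vector $u$ is $2\beta\,\mathrm{Cov}_{k\sim q}(a_k,\langle e_k,u\rangle)$. Hence $h$ is $\beta\Delta_z$-Lipschitz.

Condition on the sample and on $\xi$, and take a $\delta$-cover of $\mathcal F$ on the sample. Project its values onto $\mathcal Z$ if necessary; the Euclidean errors remain at most $\sqrt d\,\delta$. Replacing $f$ by its approximation $\hat f$ changes the sum in Eq. (7) by at most $\beta\Delta_z\sqrt d\,\delta\sqrt n\|\xi\|$.

**Chaining.** We use Dudley's inequality [23, Theorem 5.22] in the following form. For a subset $V$ of the Euclidean unit ball of $\mathbb R^n$ with covering numbers $N_V$, and for $0\le\varepsilon_0\le1$,
$$\mathbb E\sup_{v\in V}\langle\sigma,v\rangle\le C\Big(\varepsilon_0\sqrt n+\int_{\varepsilon_0}^1\sqrt{\log N_V(\varepsilon)}\,d\varepsilon\Big).$$

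Apply it to the vectors $(\xi_ih(\hat f(S_i))/\|\xi\|)_i$. For fixed $\hat f$, their distances are $L^2(Q)$ distances, where $Q=\sum_i\xi_i^2\delta_{\hat f(S_i)}/\|\xi\|^2$. The union over $\hat f$ adds at most $\log\mathcal N(\delta,\mathcal F,n)$ to the entropy.

With $\varepsilon_0=0$, split the integral at $\exp(-\kappa/2)$. Lemma 4 bounds the contribution of $\mathcal H$ by
$$C\sqrt M\left(\int_0^{\exp(-\kappa/2)}\frac{\exp(\kappa/4)}{\sqrt\varepsilon}\,d\varepsilon+\int_{\exp(-\kappa/2)}^1\frac{\sqrt\kappa}\varepsilon\,d\varepsilon\right)\le C\sqrt M\,\kappa^{3/2}.$$
With $\varepsilon_0=n^{-1/2}$, Lemma 5 instead gives $C\sqrt M\log^6(2nD)$.

The conditional expectation of the supremum in Eq. (7) is therefore at most
$$C\|\xi\|\Big(\Gamma\sqrt M+\sqrt{\log\mathcal N(\delta,\mathcal F,n)}+\beta\Delta_z\sqrt{dn}\,\delta\Big).$$
Using $\mathbb E\|\xi\|\le\sqrt{2n}$ proves the theorem. ∎

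### D.6 Proofs of Corollaries 1 and 2

The bounds on $G(n)$ follow from Theorem 2(a), the inequality $G(n)\le\Delta$, and Theorem 3 with $M=D$ and $\delta\to0$. For Corollary 2, write $n=Du$ and note that $\log^{12}(2D^2u)/u\to0$ when $u\ge\log^{13}D$. It remains to evaluate $D$.

**Fixed latent space.** The uniform measure on $\mathcal Z$ has energy at most $(\pi/\beta)^{d/2}/\mathrm{vol}(\mathcal Z)$.

Conversely, let $\rho$ be the density obtained by convolving any $\mu$ with a centered Gaussian of covariance $(4\beta)^{-1}\mathrm{Id}$. The energy of $\mu$ equals $(\pi/\beta)^{d/2}\int\rho^2$. For fixed $\epsilon>0$, the density $\rho$ puts mass $1-o(1)$ on the $\epsilon$-neighborhood $\mathcal Z_\epsilon$, uniformly in $\mu$. Cauchy–Schwarz gives $\int\rho^2\ge(1-o(1))/\mathrm{vol}(\mathcal Z_\epsilon)$. Letting $\beta\to\infty$ and then $\epsilon\to0$ proves the asymptotic formula.

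**Balls.** Center the ball at the origin, and let $u,u'$ be independent uniform unit vectors. The uniform measure on its boundary has energy
$$1/D_0=\mathbb E\exp\big(-bd(1-\langle u,u'\rangle)\big),$$
so $D\ge D_0$.

The energy is rotation invariant, and it is convex because the Gaussian kernel is positive definite. Some minimizer is therefore the law of $su$, with $s\in[0,r]$ independent of $u$. For an independent copy $s'u'$,
$$\|su-s'u'\|^2\le(s-s')^2+r^2\|u-u'\|^2.$$
Split $[0,r]$ into $P=\lceil r\sqrt\beta\rceil=\lceil\sqrt{bd/2}\rceil$ equal intervals. With probability at least $1/P$, the two radii lie in the same interval, and then $\beta(s-s')^2\le1$. It follows that $D\le3PD_0$.

Finally, $\langle u,u'\rangle$ has density proportional to $(1-t^2)^{(d-3)/2}$. Laplace's method gives $d^{-1}\log D_0\to\alpha(b)$, and hence $\log D=(\alpha(b)+o(1))d$. ∎
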